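# A SHORT PROOF OF THE GELFAND–MITTER THEOREM ON RECURSIVE GLOBAL OPTIMIZATION IN $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursion $X_{k+1}=X_k-a_k(\nabla U(X_k)+\xi_k)+b_kW_k$ is studied, with standard Gaussian $W_k$, gradient errors $\xi_k$, and $a_k=A/k$, $b_k^2=B/(k\log\log k)$ for large $k$. Gelfand and Mitter proved that $X_k$ converges in law to the zero-temperature limit of the Gibbs measures of $U$. They assumed that this limit exists, that the iterates are tight, that $U$ satisfies growth conditions and $\xi_k$ local moment bounds, and that $B/A$ exceeds a constant $C_0$. A short, self-contained proof is given here. It needs only basic stochastic calculus and Gronwall's inequality, and it quotes no convergence theorem for the annealing diffusion. With the other hypotheses unchanged, the condition on the radial component of $\nabla U$ is removed, and $C_0$ is replaced by a constant no larger than $\frac23C_0$.

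**Key words.** simulated annealing, stochastic approximation, global optimization, Girsanov's theorem, coupling

**AMS(MOS) subject classifications.** 60J60, 62L20, 65K10

## 1. Introduction

This paper concerns the algorithm

$$X_{k+1}=X_k-a_k(\nabla U(X_k)+\xi_k)+b_kW_k \tag{1.1}$$

for minimizing a function $U$ on $\mathbb R^d$. The term $\xi_k$ is the error made in measuring the gradient. The Gaussian term $b_kW_k$ is injected so that the iterates can leave local minima. Following work of Kushner [4] on a bounded domain, Gelfand and Mitter [1] showed that tight iterates converge in probability to the set of global minima, and identified their limiting law. The hypotheses, which concern $U$, $\xi_k$ and the rate of cooling, are recalled in § 2. Our purpose is to give a simpler proof of that theorem.

The proof in [1] compares (1.1) with the annealing diffusion

$$dY(t)=-\nabla U(Y(t))\,dt+c(t)\,dW(t). \tag{1.2}$$

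It takes the mixing and exit-time estimates for (1.2) from Chiang, Hwang, and Sheu [2]. It then proves a second exit-time estimate, for the iterates, by decomposing their paths into excursions. For $d>1$ this step needs a lower bound on the radial component of $\nabla U$.

Later treatments of (1.2) rest on functional inequalities. Holley, Kusuoka, and Stroock [5] obtained the optimal cooling constant on compact manifolds from spectral gap asymptotics, and this approach was carried to $\mathbb R^d$ in [6], [7], [8]. Further results on discrete algorithms, including rates under additional hypotheses, are in [9], [10], [11], [12]. Jia and Ouyang [13] recently analyzed a zeroth-order algorithm by comparison with (1.2) on growing time intervals, again taking the convergence of the diffusion from [2].

We also compare (1.1) with (1.2) on a growing interval, but we prove everything needed about (1.2). Three observations keep the argument short.

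1. Take deterministic paths from two starting points to one global minimum, and add the same Brownian noise to both. The resulting paths end at the same random point. Girsanov's formula then shows directly that the two transition laws of (1.2) overlap. No estimate of a transition density or spectral gap is needed.
2. The unnormalized Gibbs densities decrease pointwise as the temperature falls. This accounts for the changing temperature, so no comparison with a diffusion at frozen temperature is needed.
3. A pathwise Gronwall estimate keeps the iterates close to the diffusion for as long as the diffusion stays in a compact set. The exit-time estimate for the iterates becomes unnecessary, and so does the radial condition.

Several ingredients come from earlier work. The comparison on a growing interval, and the fact that the discretization errors outweigh the Gronwall factor there, are from [1]. Contraction by overlap is Dobrushin's argument [14]. Girsanov lower bounds were used for annealing diffusions by Geman and Hwang [3], and the action functional was brought into such bounds in [2]. Tilting along a path of small action is the usual lower-bound device of Freidlin and Wentzell [15]. Unnormalized Gibbs densities appear in an entropy computation in [8]. What we offer is the short proof obtained from the three observations above. The weakened hypotheses are by-products, and we claim neither priority for them nor optimality of the constant.

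Section 2 states the theorem and reduces it to two lemmas, one about the diffusion and one about the approximation. These are proved in §§ 3 and 4.

## 2. Main result

In (1.1), the $W_k$ are independent standard Gaussian vectors, and $a_k,b_k$ are positive numbers with

$$a_k=\frac Ak,\qquad b_k^2=\frac{B}{k\log\log k}\qquad (k\text{ large}).$$

Put $C=B/A$. We keep the labels of [1] for the hypotheses.

**(A1)** $U$ is $C^2$ and $\min U=0$. Both $U(x)$ and $|\nabla U(x)|$ tend to infinity with $|x|$, and $|\nabla U|^2-\Delta U$ is bounded below.

**(A2)** For $\varepsilon>0$, the measure $e^{-2U(x)/\varepsilon^2}dx$ is finite. Its normalization $\pi^\varepsilon$ converges weakly to a probability measure $\pi$ as $\varepsilon\to0$.

**(A3)** $\displaystyle\liminf_{|x|\to\infty}\frac{\langle\nabla U(x),x\rangle}{|\nabla U(x)|\,|x|}>\Big(\frac{4d-4}{4d-3}\Big)^{1/2}$.

**(A4)** $W_k$ is independent of $\mathcal F_k=\sigma(X_0,\,W_j,\xi_j:j<k)$. For each compact $K$ there is a constant $L$, independent of $k$ and of the initial point, such that almost surely on $\{X_k\in K\}$,

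$$E\{|\xi_k|^2\mid\mathcal F_k\}\le La_k^\alpha,\qquad |E\{\xi_k\mid\mathcal F_k\}|\le La_k^\beta .$$

The *action* of an absolutely continuous path $\phi:[0,t]\to\mathbb R^d$ is

$$\frac12\int_0^t|\dot\phi(u)+\nabla U(\phi(u))|^2\,du .$$

Let $I(t,x,y)$ be the infimum of the action over paths from $x$ to $y$ of duration $t$. Let $S_0=\{\nabla U=0\}$. Resting at a point $y\in S_0$ costs no action, so for such $y$ the function $I(t,x,y)$ decreases to a limit $V(x,y)$ as $t\to\infty$. Fix a global minimum $y^*$ and set

$$C_0=\frac32\sup_{x,y\in S_0}\big(V(x,y)-2U(y)\big),\qquad \Gamma=\sup_{x\in S_0}V(x,y^*).$$

Taking $y=y^*$ in the first supremum shows that

$$0\le\Gamma\le\tfrac23C_0. \tag{2.1}$$

Write $X_k^{x_0}$ for the iterates started at $x_0$. The main theorem of [1] is the following.

**THEOREM 1** [1, Theorem 2]. *Let* (A1)–(A4) *hold with $\alpha>-1$ and $\beta>0$. Let $K_0$ be compact, and suppose that $\{X_k^{x_0}:k\ge0,\ x_0\in K_0\}$ is tight. If $B/A>C_0$, then for every bounded continuous $f$,*

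$$\lim_{k\to\infty}\ \sup_{x_0\in K_0}\big|E\{f(X_k^{x_0})\}-\pi(f)\big|=0. \tag{2.2}$$

By (2.1), it is contained in the theorem that we prove.

**THEOREM 2.** *Let* (A1), (A2), *and* (A4) *hold with $\alpha>-1$ and $\beta>0$. Let $K_0$ be compact, and suppose that $\{X_k^{x_0}:k\ge0,\ x_0\in K_0\}$ is tight. If $B/A>\Gamma$, then* (2.2) *holds for every bounded continuous $f$.*

*Remark.* The measure $\pi$ is carried by the global minima of $U$ [16], so (2.2) gives convergence in probability to that set. Tightness is a hypothesis here, as it is in Theorem 1. Sufficient conditions for it are given in [1, §§ 4–5].

The hypotheses of Theorem 2 are in force from now on. Let

$$t_k=\sum_{j<k}a_j,\qquad c_k^2=\frac{b_k^2}{a_k},\qquad \pi_k=\pi^{c_k},\qquad c(t)=c_k\quad(t_k\le t<t_{k+1}).$$

Choose $k_0$ so that $a_k=A/k$ and $c_k^2=C/\log\log k\le\frac12$ for all $k\ge k_0$. We consider (1.2) with this nonincreasing step function $c$, at times $t\ge t_{k_0}$. Its solutions do not explode (Lemma 3 below). We denote its transition kernels by $Q_{s,t}$, and write $\|\mu-\mu'\|=\sup_D|\mu(D)-\mu'(D)|$ for the total variation distance.

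To study $X_m$, we start the diffusion at the earlier step

$$n=\big\lfloor m^{1-1/\log\log m}\big\rfloor .$$

All limits below are taken as $m\to\infty$. With $T=t_m-t_n$ we have

$$\log n\sim\log m,\qquad T\sim\frac{A\log m}{\log\log m}. \tag{2.3}$$

Thus $T$ is eventually larger than $(\log m)^\theta$ for every $\theta<1$, which will give the diffusion time to mix. At the same time $T=o(\log n)$, which will keep the algorithm close to it.

We drive the diffusion with the algorithm's own Gaussian noise. By inserting Brownian bridges independent of the algorithm, construct a Wiener process $W$ with

$$W(t_{k+1})-W(t_k)=\sqrt{a_k}\,W_k . \tag{2.4}$$

By (A4), its increments after $t_n$ are independent of $X_n$. Hence the solution of (1.2) with $Y(t_n)=X_n$ has law $\nu_nQ_{t_n,t}$ at time $t$, where $\nu_n$ is the law of $X_n$.

**LEMMA 1.** *For every tight family $\mathcal M$ of probability measures on $\mathbb R^d$,*

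$$\sup_{\mu\in\mathcal M}\|\mu Q_{t_n,t_m}-\pi_m\|\to0 .$$

**LEMMA 2.** *If $Y(t_n)=X_n$, then $X_m-Y(t_m)\to0$ in probability, uniformly in $x_0\in K_0$.*

*Proof of Theorem 2.* With $Y(t_n)=X_n$,

$$|Ef(X_m)-\pi(f)|\le E|f(X_m)-f(Y(t_m))|+2\|f\|_\infty\|\nu_nQ_{t_n,t_m}-\pi_m\|+|\pi_m(f)-\pi(f)|.$$

The first term tends to zero by Lemma 2, the tightness of the iterates, and the uniform continuity of $f$ on compact sets. The second tends to zero by Lemma 1 and the third by (A2). All three limits are uniform in $x_0\in K_0$. □

## 3. Proof of Lemma 1

We need three properties of the diffusion on $[t_n,t_m]$. It stays in a compact set, it carries $\pi_n$ nearly to $\pi_m$, and its transition laws overlap.

**LEMMA 3.** *Solutions of* (1.2) *do not explode. Given a tight family $\mathcal M$ and $\varepsilon>0$, there is a compact set $K$ such that, for all large $m$ and whenever the law of $Y(t_n)$ belongs to $\mathcal M$,*

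$$P\{Y(t)\in K\text{ for all }t\in[t_n,t_m]\}\ge1-\varepsilon .$$

**LEMMA 4.** $\|\pi_nQ_{t_n,t_m}-\pi_m\|\to0$.

**LEMMA 5.** *Given a compact set $K$, there are $\ell>0$ and $\theta<1$ such that, for all large $m$,*

$$\|Q_{s,s+\ell}(x,\cdot)-Q_{s,s+\ell}(x',\cdot)\|\le1-\delta,\qquad \delta=\tfrac12(\log m)^{-\theta},$$

*whenever $x,x'\in K$ and $[s,s+\ell]\subset[t_n,t_m]$.*

*Proof of Lemma 1.* The sequence $\{\pi_k\}$ is tight by (A2), so we may suppose that it is contained in $\mathcal M$. By Lemma 4 it is then enough to show that $\|\mu Q_{t_n,t_m}-\mu'Q_{t_n,t_m}\|\to0$, uniformly in $\mu,\mu'\in\mathcal M$.

Fix $\varepsilon>0$. Take $K$ from Lemma 3, then $\ell$ and $\delta$ from Lemma 5, and let $m$ be large. For $0\le j\le J=\lfloor T/\ell\rfloor$, put $s_j=t_n+j\ell$ and

$$v_j=\|\mu Q_{t_n,s_j}-\mu'Q_{t_n,s_j}\|.$$

Let $(\zeta,\zeta')$ be a maximal coupling of these two laws, so that $P\{\zeta\ne\zeta'\}=v_j$. Each of $\zeta,\zeta'$ lies outside $K$ with probability at most $\varepsilon$. Hence, for $j<J$,

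$$\begin{aligned}
v_{j+1}&\le E\|Q_{s_j,s_{j+1}}(\zeta,\cdot)-Q_{s_j,s_{j+1}}(\zeta',\cdot)\|\\
&\le v_j-\delta P\{\zeta\ne\zeta',\ \zeta\in K,\ \zeta'\in K\}\le(1-\delta)v_j+2\delta\varepsilon .
\end{aligned}$$

It follows that $v_J\le e^{-\delta J}+2\varepsilon$. The remaining kernel $Q_{s_J,t_m}$ cannot increase the distance. Since $\delta J\to\infty$ by (2.3) and $\varepsilon$ is arbitrary, the lemma follows. □

### 3.1. Proof of Lemma 3

We use an exponential of $U$ as a Lyapunov function. By (A1), choose $M\ge0$ with $\Delta U\le|\nabla U|^2+M$. Let $r$ be any number so large that $|\nabla U|^2\ge M$ on $\{U>r\}$.

Fix a starting time $s$, and put $\lambda=c(s)^{-2}$ and $F=e^{\lambda U}$. At later times $c^2\le\frac12$ and $\lambda c^2\le1$, so

$$\begin{aligned}
\frac{c^2}2\Delta F-\langle\nabla U,\nabla F\rangle
&=\lambda F\Big(\frac{c^2}2\Delta U+\Big(\frac{\lambda c^2}2-1\Big)|\nabla U|^2\Big)\\
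&\le\frac\lambda4F\,(M-|\nabla U|^2)\le\lambda Me^{\lambda r}.
\end{aligned}$$

Let $Y(s)=x$ with $U(x)\le r<R$, and let $\tau$ be the first time at which $U(Y)=R$. Itô's formula for $F(Y(t\wedge\tau))$ and Markov's inequality give

$$P\{\tau\le t\}\le e^{-\lambda(R-r)}\big(1+\lambda M(t-s)\big). \tag{3.1}$$

Letting $R\to\infty$ excludes explosion.

Now take $r$ so large that also $\mu\{U>r\}\le\varepsilon/2$ for all $\mu\in\mathcal M$. Apply (3.1) with $s=t_n$, $t=t_m$, and $R=r+2C$. Then $\lambda=C^{-1}\log\log n$, and the right side is $(\log n)^{-2}(1+\lambda MT)$, which tends to zero by (2.3). So $K=\{U\le r+2C\}$ has the required property. □

### 3.2. Proof of Lemma 4

We first record the form of Girsanov's theorem [17, § 3.5] used here and in § 3.3. Let $\phi$ be an absolutely continuous path on $[s,s']$ with $\phi(s)=x$ and square-integrable derivative. Put

$$N(t)=\int_s^tc\,dW,\qquad h=\dot\phi+\nabla U(\phi+N),\qquad
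H=\int_s^{s'}\frac{\langle h,dW\rangle}{c}+\frac12\int_s^{s'}\frac{|h|^2}{c^2}\,dt .$$

Then for every Borel function $f\ge0$,

$$Q_{s,s'}f(x)=E\{f(\phi(s')+N(s'))\,e^{-H}\}. \tag{3.2}$$

To see this, stop $\phi+N$ when it leaves a large ball, so that Novikov's condition holds. Under the tilted measure, $W+\int h/c\,dt$ is a Wiener process up to that time, and $\phi+N$ solves (1.2) driven by it. This gives (3.2) with both sides restricted to paths that stay in the ball. Since $Y$ does not explode, monotone convergence removes the restriction.

Let $\gamma_k(dx)=e^{-2U(x)/c_k^2}dx$, with total mass $Z_k$. It is classical that

$$\gamma_kQ_{t_k,t_{k+1}}=\gamma_k, \tag{3.3}$$

and we recall the argument. In (3.2) take $[s,s']=[t_k,t_{k+1}]$ and $\phi\equiv x$, and write $w=x+N$. By Itô's formula,

$$H+\frac{2U(x)}{c_k^2}=\frac{U(w(s))+U(w(s'))}{c_k^2}+\frac1{2c_k^2}\int_s^{s'}\big(|\nabla U|^2-c_k^2\Delta U\big)(w(t))\,dt .$$

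The right side is unchanged when $w$ is run backward. So is the distribution of $w$ when $x$ is distributed according to Lebesgue measure. Hence $\gamma_k(Q_{s,s'}f)=\gamma_k(f\,Q_{s,s'}1)=\gamma_k(f)$, which is (3.3).

Since $U\ge0$ and $c_k$ decreases, we have $\gamma_k\ge\gamma_{k+1}$. By (3.3) and induction, $\gamma_nQ_{t_n,t_m}\ge\gamma_m$. That is, $\pi_nQ_{t_n,t_m}\ge(Z_m/Z_n)\pi_m$, and therefore

$$\|\pi_nQ_{t_n,t_m}-\pi_m\|\le1-\frac{Z_m}{Z_n}=\int\Big(1-e^{-2(c_m^{-2}-c_n^{-2})U}\Big)\,d\pi_n .$$

By (2.3), $c_m^{-2}-c_n^{-2}=C^{-1}\log(\log m/\log n)\to0$. The integrand lies in $[0,1]$ and tends to zero uniformly on compact sets. As $\{\pi_n\}$ is tight, the integral tends to zero. □

### 3.3. Proof of Lemma 5

We steer every point of $K$ to $y^*$ and apply (3.2) along each path with the same noise. Put

$$\eta=\frac{C-\Gamma}4>0,\qquad\theta=\frac{\Gamma+3\eta}C<1 .$$

**CLAIM.** *There are $\ell>0$ and uniformly bounded paths $\phi_x:[0,\ell]\to\mathbb R^d$, $x\in K$, such that $\phi_x$ runs from $x$ to $y^*$ with action less than $\Gamma+\eta$.*

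*Proof of Claim.* Call $x$ *good* if some path $\phi$ runs from $x$ to $y^*$ with action less than $\Gamma+\eta$. By resting at $y^*$ we may take its duration to be at least $1$. The path

$$\phi(u)+(1-u)^+v \tag{3.4}$$

runs from $x+v$ to $y^*$, and its action is continuous in $v$. So the good points form an open set. This set contains $S_0$, by the definition of $\Gamma$.

Now let $x$ be arbitrary. The solution of $\dot z=-\nabla U(z)$, $z(0)=x$, stays in the compact set $\{U\le U(x)\}$ and satisfies $\int_0^\infty|\nabla U(z)|^2du\le U(x)$. It therefore accumulates at a point of $S_0$, and so reaches a good point in finite time. Its action is zero, so $x$ is good.

Cover $K$ by finitely many balls, on each of which a family (3.4) has action less than $\Gamma+\eta$. Extend all these paths to a common duration $\ell$ by resting at $y^*$. This proves the claim. □

Shift the paths to an interval $[s,s+\ell]\subset[t_n,t_m]$, on which $c_m\le c\le c_n$. Let $h_x$ and $H_x$ be the quantities in (3.2) for the path $\phi_x$. Since $\nabla U$ is uniformly continuous on bounded sets, there is $\rho>0$, independent of $x$, $s$, and $m$, such that

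$$\frac12\int_s^{s+\ell}|h_x|^2dt\le\Gamma+2\eta\qquad\text{on the event }G=\Big\{\max_{[s,s+\ell]}|N|\le\rho\Big\}.$$

Doob's inequality gives $P(G^c)\le d\ell c_n^2/\rho^2$.

On $G$, the second term of $H_x$ is at most $(\Gamma+2\eta)/c_m^2$, and the stochastic integral in $H_x$ has quadratic variation at most $2C/c_m^2$. Stop that integral when its quadratic variation reaches $2C/c_m^2$. By Chebyshev's inequality, the stopped integral exceeds $\eta/c_m^2$ with probability at most $2Cc_m^2/\eta^2$. Since $(\Gamma+3\eta)/c_m^2=\theta\log\log m$, we obtain

$$P\{H_x>\theta\log\log m\}\le\frac{d\ell c_n^2}{\rho^2}+\frac{2Cc_m^2}{\eta^2}\le\frac14 \tag{3.5}$$

for large $m$, uniformly in $x\in K$ and in $s$.

The endpoint $\zeta=y^*+N(s+\ell)$ in (3.2) is the same for every $x\in K$. So for $x,x'\in K$ and any Borel set $D$, (3.2) and (3.5) give

$$\begin{aligned}
Q_{s,s+\ell}(x,D^c)+Q_{s,s+\ell}(x',D)
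&=E\{\mathbf 1_{D^c}(\zeta)e^{-H_x}+\mathbf 1_D(\zeta)e^{-H_{x'}}\}\\
&\ge E\{e^{-\max(H_x,H_{x'})}\}\ge\tfrac12(\log m)^{-\theta}=\delta .
\end{aligned}$$

This says that $Q_{s,s+\ell}(x,D)-Q_{s,s+\ell}(x',D)\le1-\delta$, and the lemma follows. □

## 4. Proof of Lemma 2

The Gaussian terms cancel in $X_k-Y(t_k)$. The remaining errors are bounded by a negative power of $n$, while Gronwall's inequality costs only a factor $n^{o(1)}$.

Fix $\varepsilon\in(0,1)$, and apply Lemma 3 to the laws of the $X_k^{x_0}$, $k\ge0$, $x_0\in K_0$. This gives a compact set $K$ such that, for large $m$, the event

$$G=\{Y(t)\in K\text{ for all }t\in[t_n,t_m]\}$$

has probability at least $1-\varepsilon$. Let $K'$ be a closed ball containing all points within distance $1$ of $K$. Let $\Lambda$ bound both $|\nabla U|$ and the Lipschitz constant of $\nabla U$ on $K'$. Define

$$R_1=\max_{n\le k\le m}\Big|\sum_{j=n}^{k-1}a_j\xi_j\mathbf 1_{\{X_j\in K'\}}\Big|,\qquad
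R_2=\Lambda\sum_{j=n}^{m-1}a_j\Big(\Lambda a_j+c_j\max_{t_j\le t\le t_{j+1}}|W(t)-W(t_j)|\Big).$$

Split each summand of $R_1$ into its conditional mean given $\mathcal F_j$ and a martingale difference. By (A4) on $K'$ and Doob's $L^2$ inequality,

$$ER_1\le L\sum_{j\ge n}a_j^{1+\beta}+2\Big(L\sum_{j\ge n}a_j^{2+\alpha}\Big)^{1/2}.$$

Brownian scaling gives $ER_2=O(\sum_{j\ge n}a_j^{3/2})$. Thus, uniformly in $x_0$,

$$E(R_1+R_2)=O(n^{-\kappa}),\qquad\kappa=\min\Big(\beta,\frac{1+\alpha}2,\frac12\Big)>0. \tag{4.1}$$

Put $u_k=X_k-Y(t_k)$, so that $u_n=0$. By (1.1), (1.2), and (2.4),

$$u_{j+1}-u_j=-a_j\big[\nabla U(X_j)-\nabla U(Y(t_j))\big]-a_j\xi_j+\int_{t_j}^{t_{j+1}}\big[\nabla U(Y(t))-\nabla U(Y(t_j))\big]dt .$$

On $G$, the norms of the integrals for $n\le j<m$ sum to at most $R_2$. Suppose that $G$ occurs, that $k\le m$, and that $|u_j|\le1$ for $n\le j<k$. Then $X_j\in K'$ for these $j$, and summation gives

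$$|u_k|\le R_1+R_2+\Lambda\sum_{j=n}^{k-1}a_j|u_j|. \tag{4.2}$$

On the event $G\cap\{e^{\Lambda T}(R_1+R_2)\le\varepsilon\}$, induction on $k$ using (4.2) yields

$$|u_k|\le(R_1+R_2)\prod_{j=n}^{k-1}(1+\Lambda a_j)\le\varepsilon\qquad(n\le k\le m).$$

At each step this bound supplies the condition $|u_k|\le1$ needed for the next. By (4.1) and Markov's inequality,

$$P\{|X_m-Y(t_m)|>\varepsilon\}\le\varepsilon+\varepsilon^{-1}e^{\Lambda T}\,O(n^{-\kappa}).$$

Since $T=o(\log n)$, the last term tends to zero, uniformly in $x_0\in K_0$. As $\varepsilon$ is arbitrary, Lemma 2 is proved, and with it Theorem 2. □
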